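\documentclass[11pt,letterpaper]{article}

\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\barp}{\bar{\mathbb{P}}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Bicausality in robust Kalman filtering:\\ sharp rates and a chattering filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han's robust Kalman filter fixes the state and observation matrices and lets the noise covariances range over a bicausal Wasserstein ball. We ask how much bicausality lowers the minimax error when the ball covers a long horizon. For uniformly observable models, and at times far from both ends of the horizon, it changes the order of growth in the radius $\eps$ if and only if every eigenvalue of the state matrix lies on the unit circle. The order then drops from $\eps^{(2p-1)/(2p)}$ to $\eps^{(2p-1)/(2p+1)}$, where $p$ is the size of the largest Jordan block. Causality in one direction gives no such improvement. For kinematic models, we also find the exact constant and the large-radius limit of the bicausal minimax filter. For a random walk, the limit is a simple moving average. For target tracking, it is Fuller's chattering control: the weights have constant magnitude and change sign infinitely often within a finite memory.
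\\[2ex]
\noindent\textbf{Keywords}: Bicausal optimal transport, robust Kalman filtering, minimax rates, Fuller's problem.
\end{abstract}

\section{Introduction}
A Kalman filter needs the covariances of the process and measurement noises, and these are seldom known accurately. A minimax filter guards against a whole set of covariances \cite{verdu1984}, and optimal transport (OT) is now a common way to choose that set. The ambiguity can be imposed one step at a time \cite{shafiee2018} or over the entire horizon \cite{lotidis2023,kargin2024}.

Classical transport plans may use the future of one process to construct the present of the other. Bicausal optimal transport (BCOT) forbids this in both directions \cite{lassalle2013,backhoff2017}. Han \cite{han2025} brought BCOT into robust Kalman filtering. In his formulation, all models are linear and Gaussian with the same state and observation matrices, and the transport cost is paid on the states and observations. He compared the OT and BCOT filters numerically over two time steps, and the BCOT filter performed better in target tracking and pairs trading. Acciaio, Hou and Kolleck \cite{acciaio2026} recently treated a full-horizon bicausal ball around the law of the noise. They obtained an affine saddle point and a semi-definite program, and showed in a numerical example that the classical ball can be too conservative. General bounds on the bicausal distance by the classical one are given in \cite{blanchet2024}. To our knowledge, the effect of bicausality on the minimax filtering error has not been quantified.

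This paper asks two questions about Han's pair of problems, posed over an arbitrary horizon. For which models does bicausality lower the minimax error by more than a constant factor? What does the bicausal filter look like in those models? The questions depend on Han's choice of cost. If the cost is paid on noises that are independent over time, the two distances coincide.

Theorem \ref{thm:rates} answers the first question. Far from both ends of the horizon, the minimax errors have the following orders in the radius $\eps$. Here $p$ is the size of the largest Jordan block of the state matrix $A$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\hline
Spectrum of $A$ & OT & One-sided causal OT & BCOT \\
\hline
Not contained in the unit circle & $\eps$ & $\eps$ & $\eps$ \\
Contained in the unit circle & $\eps^{(2p-1)/(2p)}$ & $\eps^{(2p-1)/(2p)}$ & $\eps^{(2p-1)/(2p+1)}$ \\
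\hline
\end{tabular}
\end{center}
Both state matrices used in \cite{han2025} belong to the second row. For that row we determine the OT and BCOT errors, up to constants, for every time, every horizon and every $\eps\ge1$.

Theorem \ref{thm:limit} answers the second question for kinematic models of any order. The rescaled weights of the bicausal minimax filter converge in $L^2$ to the solution of a control problem with a bounded input. This solution has compact support and takes the values $\pm1$ there. In target tracking, the control problem is Fuller's \cite{fuller1963,zelikin1994}. The same extremal problem is known in nonparametric regression \cite{leonov1997}, where the bound comes from an assumption on a derivative of the signal. Here it is a bound on the filter weights, and it comes from the uncertain volatility.

Section \ref{sec:form} formulates the two problems. Section \ref{sec:main} states the results, and Section \ref{sec:example} applies them to the two models of \cite{han2025}. Appendix \ref{sec:proofs} contains all proofs.

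We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semi-definite order. The notation $a\lesssim b$ means $a\le cb$, where $c$ depends only on $A$, the dimension $m$, and the constants $\kappa,n_0$ in \eqref{eq:assume}. In particular, $c$ does not depend on the time, the horizon or the radius. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

\section{Problem formulation}\label{sec:form}
\subsection{State-space model}
The nominal model on the horizon $0,\dots,T$ is
\begin{equation}\label{eq:model}
x_0=w_0,\qquad x_s=Ax_{s-1}+w_s,\qquad y_s=C_sx_s+v_s,\qquad 1\le s\le T,
\end{equation}
with $x_s\in\R^n$ and $y_s\in\R^m$. The noises $w_s\sim N(0,Q_s)$ and $v_s\sim N(0,R_s)$ are all independent. A known initial mean can be subtracted, so we take it to be zero. We set $C_0=0$ and $y_0=v_0=0$. Let $z_s=(x_s,y_s)$, and let $\p$ be the law of $z_{0:T}$.

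Throughout, the noise is nondegenerate and the model is uniformly observable. That is, for some $\kappa\ge1$ and some integer $n_0\ge1$,
\begin{equation}\label{eq:assume}
\begin{gathered}
\kappa^{-1}I_n\preceq Q_s\preceq\kappa I_n\quad(s\ge0),\qquad
\kappa^{-1}I_m\preceq R_s\preceq\kappa I_m,\quad \|C_s\|\le\kappa\quad(s\ge1),\\
O_s:=\sum_{i=0}^{n_0-1}(C_{s+i}A^i)^\top C_{s+i}A^i\succeq\kappa^{-1}I_n\quad(s\ge1).
\end{gathered}
\end{equation}

Fix a time $1\le t\le T$, and let $L:=T-t+1$ be the remaining horizon. A linear filter is $\hat x_t=\sum_{j=0}^{t-1}K_jy_{t-j}$, and we put $K_j=0$ for $j\ge t$. Its error is
\begin{equation}\label{eq:error}
x_t-\hat x_t=\sum_{j=0}^{t}(\Phi_jw_{t-j}-K_jv_{t-j}),\qquad
\Phi_j:=A^j-\sum_{i=0}^{j}K_iC_{t-i}A^{j-i}.
\end{equation}
We call $j$ the lag. The nominal mean square error is $\cQ(K)+\cR(K)$, where
\[
\cQ(K):=\sum_{j=0}^t\tr[\Phi_jQ_{t-j}\Phi_j^\top],\qquad
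\cR(K):=\sum_{j=0}^{t-1}\tr[K_jR_{t-j}K_j^\top].
\]
We also write $M(K):=\max_j\|K_j\|$.

\subsection{Distributionally robust framework}
As in \cite{han2025}, an alternative model $\barp$ satisfies \eqref{eq:model} with the same $A$ and $C_s$ and with independent Gaussian noises of covariances $\bar Q_s\succeq0$ and $\bar R_s\succeq\delta I_m$. Here $0<\delta\le\kappa^{-1}$. Variables of the alternative model carry a bar. Define
\begin{equation}\label{eq:W}
\cW(\p,\barp):=\inf_\pi\ \E_\pi\sum_{s=0}^T\big(\|x_s-\bar x_s\|^2+\|y_s-\bar y_s\|^2\big),
\end{equation}
where $\pi$ ranges over all couplings of $\p$ and $\barp$. A coupling is bicausal if, for every $s$,
\begin{align}
&\bar z_{0:s}\text{ and }z_{0:T}\text{ are independent given }z_{0:s},\label{eq:causal}\\
&z_{0:s}\text{ and }\bar z_{0:T}\text{ are independent given }\bar z_{0:s}.\label{eq:anticausal}
\end{align}
Restricting \eqref{eq:W} to bicausal couplings defines $\cW_{bc}(\p,\barp)$.

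Let $\cV_\eps$ and $\cB_\eps$ be the sets of alternative models with $\cW\le\eps$ and $\cW_{bc}\le\eps$, respectively. We study the minimax errors
\begin{equation}\label{eq:values}
V:=\inf_f\sup_{\barp\in\cV_\eps}\E_{\barp}\|\bar x_t-f(\bar y_{1:t})\|^2,\qquad
V_{bc}:=\inf_f\sup_{\barp\in\cB_\eps}\E_{\barp}\|\bar x_t-f(\bar y_{1:t})\|^2,
\end{equation}
where $f$ ranges over all measurable functions. Clearly $V_{bc}\le V$. For $t=T=1$, these are the two problems solved at each update in \cite{han2025}. Multiplying $\eps$, $\delta$ and all nominal covariances by one factor multiplies both values by that factor. A large radius is therefore equivalent to a small nominal noise.

\subsection{Bicausal optimal transport}
A change $(w,v)$ in the noise at time $s$ changes the path at the cost
\begin{equation}\label{eq:cs}
c_s(w,v):=\|w\|^2+\|C_sw+v\|^2+\sum_{i=1}^{T-s}\big(\|A^iw\|^2+\|C_{s+i}A^iw\|^2\big).
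\end{equation}
The next lemma is the multi-step form of \cite[Lemma 2.2 and Theorem 3.1]{han2025}. Closely related statements appear in \cite{gunasingam2024,acciaio2026}, and we include a proof only for completeness.

\begin{lemma}\label{lem:bc}
For every alternative model,
\begin{equation}\label{eq:bc}
\cW_{bc}(\p,\barp)=\sum_{s=0}^T\min\E\,c_s(w_s-\bar w_s,v_s-\bar v_s),
\end{equation}
where each minimum is over the couplings of $(w_s,v_s)$ and $(\bar w_s,\bar v_s)$. The infimum defining $V_{bc}$ is attained by a linear filter, and the minimizer is unique up to Lebesgue null sets.
\end{lemma}

We call this minimizer the bicausal minimax filter.

\section{Minimax rates and the limiting filter}\label{sec:main}
\subsection{Minimax rates}
\begin{theorem}\label{thm:rates}
Let $\eps\ge1$ and $1\le t\le T$.
\begin{enumerate}
\item[(a)] Suppose $A$ has an eigenvalue off the unit circle. There is a constant $c_0$, depending only on $A$, such that $V_{bc}\asymp V\asymp\eps$ whenever $t\ge c_0\log(2\eps)$.
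\item[(b)] Suppose all eigenvalues of $A$ lie on the unit circle, and let $p$ be the size of its largest Jordan block. Then
\begin{equation}\label{eq:rates}
V\asymp\eps^{\frac{2p-1}{2p}}+\frac{\eps}{L},\qquad
V_{bc}\asymp\min\Big\{t^{2p-1},\ \eps^{\frac{2p-1}{2p+1}}\Big\}+\frac{\eps}{L}.
\end{equation}
\item[(c)] In case (b), suppose $t\ge\eps^{1/(2p)}$. If only one of \eqref{eq:causal} and \eqref{eq:anticausal} is imposed on the couplings, the minimax error has the same order as $V$.
\end{enumerate}
\end{theorem}

The two exponents come from two ways of hiding the process noise of $h$ steps, which is worth an error of order $h^{2p-1}$. A bicausal adversary can corrupt the last $h$ observations, at a cost of order $h^{2p+1}$. A classical adversary can move all that noise to time $t$ and corrupt a single observation. The two state paths rejoin after $h$ steps, so this costs only $h^{2p}$. The noise can be taken from either the past or the future, and each causality condition rules out only one of these options.

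By \eqref{eq:rates}, $V/V_{bc}$ stays bounded when $L$ is bounded. In particular, bicausality affects only constants in the setting $t=T$ of \cite{han2025}.

The upper bounds rest on two lemmas. The first is an elementary identity in the spirit of Tur\'an's power sum method \cite{turan1984}. It recovers the present point of a noiseless trajectory, with small weights, from either its past or its future.

\begin{lemma}\label{lem:average}
Suppose all eigenvalues of $A$ lie on the unit circle. For every integer $d\ge1$, there are real numbers $b_1,\dots,b_{nd}$ such that
\begin{equation}\label{eq:b}
|b_i|\le\frac{2^n}{d},\qquad\sum_{i=1}^{nd}b_iA^i=\sum_{i=1}^{nd}b_iA^{-i}=I_n.
\end{equation}
Consequently, for $0\le s\le t$ and all $(w,v)$,
\begin{equation}\label{eq:sens}
\max_{0\le i\le T-s}\|A^iw\|\le\frac{c}{\sqrt L}\sqrt{c_s(w,v)},\qquad
\|v\|\le\Big(1+\frac c{\sqrt L}\Big)\sqrt{c_s(w,v)},
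\end{equation}
where $c$ depends only on $n$ and $\kappa$.
\end{lemma}

\begin{lemma}\label{lem:risk}
Suppose all eigenvalues of $A$ lie on the unit circle. The worst-case mean square error $S(K)$ of a linear filter over $\cB_\eps$ satisfies
\begin{align}
S(K)&\ge\cQ(K)+\cR(K)+\eps M(K)^2,\label{eq:risk-low}\\
S(K)&\le\Big(\sqrt{\cQ(K)}+c\Big(1+\sum_j\|K_j\|\Big)\sqrt{\eps/L}\Big)^2
+\Big(\sqrt{\cR(K)}+\big(1+c/\sqrt L\big)M(K)\sqrt\eps\Big)^2,\label{eq:risk-up}
\end{align}
where $c$ depends only on $n$ and $\kappa$.
\end{lemma}

\subsection{The limiting filter}
For large $L$, Lemma \ref{lem:risk} shows that the bicausal ball acts as a penalty on the largest weight. We now identify the resulting filter in the kinematic model of order $p$:
\begin{equation}\label{eq:kinematic}
n=pm,\qquad A=e^{D}\otimes I_m,\qquad C_s=C:=(I_m,0,\dots,0),\qquad Q_s=Q\quad(s\ge1).
\end{equation}
Here $D$ is the $p\times p$ matrix with ones on the superdiagonal and zeros elsewhere. The state consists of an observed position and its first $p-1$ derivatives. Let $Q_{pp}$ be the last $m\times m$ diagonal block of $Q$, and let $q:=\tr[Q_{pp}]$.

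The limit is described by the control problem
\begin{equation}\label{eq:fuller}
\begin{aligned}
J_p:=\min\ &\int_0^\infty\varphi(r)^2\,dr\\
\text{subject to }\ &\varphi^{(p)}=-u,\quad|u|\le1,\quad\varphi^{(p-1)}(0)=1,\quad\varphi^{(l)}(0)=0\ \ (0\le l<p-1).
\end{aligned}
\end{equation}
The following properties belong to the classical theory of chattering \cite{zelikin1994}. The appendix gives a short proof.

\begin{lemma}\label{lem:fuller}
Problem \eqref{eq:fuller} has a unique solution $(\varphi_*,u_*)$. There is $\tau\in(0,\infty)$ such that $|u_*|=1$ a.e.\ on $(0,\tau)$, and both $\varphi_*$ and $u_*$ vanish on $(\tau,\infty)$. If $p$ is even, $u_*$ has infinitely many sign changes, which accumulate only at $\tau$.
\end{lemma}

\begin{theorem}\label{thm:limit}
In the model \eqref{eq:kinematic}, define the time scale
\begin{equation}\label{eq:k}
k:=\Big(\frac{2\eps}{(2p-1)\,qJ_p}\Big)^{\frac1{2p+1}}.
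\end{equation}
Let $\eps\to\infty$, $t/k\to\infty$ and $L/k^2\to\infty$. Then
\begin{equation}\label{eq:constant}
V_{bc}=\Big(\frac{2p+1}{2}+o(1)\Big)\,qJ_p\,k^{2p-1},
\end{equation}
and the weights of the bicausal minimax filter satisfy
\begin{equation}\label{eq:L2}
\int_0^\infty\big\|kK_{\lfloor kr\rfloor}-u_*(r)\,C^\top\big\|_F^2\,dr\longrightarrow0.
\end{equation}
\end{theorem}

The shape of the limit does not depend on the nominal covariances. They enter only through the number $q$ in the time scale. The limit also has a finite memory of $\tau k$ steps. Limited memory has long been imposed by design as a protection against model error \cite{jazwinski1968}, whereas here it results from an optimization over all measurable filters. For the classical value $V$, we determine the order but not the leading constant.

\section{Examples}\label{sec:example}
\subsection{Target tracking}
The tracking model of \cite{han2025}, with constant nominal covariances, is \eqref{eq:kinematic} with $p=m=2$. Far from both ends of the horizon, Theorem \ref{thm:rates} gives $V\asymp\eps^{3/4}$ and $V_{bc}\asymp\eps^{3/5}$.

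For $p=2$, \eqref{eq:fuller} is Fuller's problem. Its optimal feedback \cite{fuller1963,zelikin1994} is
\[
\varphi''=-\operatorname{sign}\big(\varphi+\gamma\,\varphi'|\varphi'|\big),\qquad\gamma=\sqrt{(\sqrt{33}-1)/24}.
\]
Put $a=(1+2\gamma)^{-1/2}$ and $\rho=\sqrt{(1-2\gamma)/(1+2\gamma)}\approx0.2421$. Following the parabolic arcs from $(\varphi,\varphi')=(0,1)$, we find that $u_*$ starts at $+1$ and switches at
\[
r_1=1+a,\qquad r_{i+1}=r_i+a(1+\rho)\rho^{i-1}.
\]
These times are approximately $1.728$, $2.631$, $2.850,\dots$, and they converge to $\tau\approx2.920$. Integration over the arcs gives $J_2\approx0.2684$. Therefore, in the limit of Theorem \ref{thm:limit},
\[
k\approx1.200\,(\eps/q)^{1/5},\qquad V_{bc}\approx1.158\,q^{2/5}\eps^{3/5}.
\]
In the sense of \eqref{eq:L2}, the position estimate puts the weight $1/k$ on each of the latest $1.728k$ observations. It puts $-1/k$ on the preceding $0.904k$ observations, $1/k$ on the $0.219k$ before those, and so on.

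\subsection{Pairs trading}
In the pairs trading model of \cite{han2025}, the state is the intercept and slope of a regression. Thus $A=I_2$ and $C_s=(1,\theta_s)$, where the price $\theta_s$ of the second stock is treated as given. The observability condition in \eqref{eq:assume} holds if these prices are bounded and their sample variance over every $n_0$ consecutive days is bounded below. Theorem \ref{thm:rates} applies with $p=1$:
\[
V\asymp\eps^{1/2}+\eps/L,\qquad V_{bc}\asymp\min\{t,\eps^{1/3}\}+\eps/L.
\]
The effect of anticipation is clearest on the first day. If $t=1$ and $T\ge\eps$, then $V_{bc}$ is bounded, while $V$ has order $\sqrt\eps$.

If the slope is known, the intercept is a scalar random walk with step variance $q$, and Theorem \ref{thm:limit} applies. Here $\varphi_*(r)=(1-r)^+$, $u_*=1_{(0,1)}$ and $J_1=1/3$. The limiting filter is the equally weighted average over the last $k=(6\eps/q)^{1/3}$ days, and $V_{bc}\sim qk/2$.

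No constant Kalman gain attains this value. A gain $a/k$ gives exponentially decaying weights, for which \eqref{eq:risk-low} yields the asymptotic lower bound $qk\,(1/(2a)+a^2/6)$. The minimum over $a$ exceeds $qk/2$ by the factor $(3/2)^{2/3}\approx1.31$.

\appendix
\section{Proofs of results}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:bc}}
\begin{proof}
Write $\zeta_s=(w_s,v_s)$. The histories $\zeta_{0:s}$ and $z_{0:s}$ determine each other. Under a bicausal coupling, each of $\zeta_s$ and $\bar\zeta_s$ is therefore independent of $(\zeta_{0:s-1},\bar\zeta_{0:s-1})$. Hence the differences $\zeta_s-\bar\zeta_s$ are uncorrelated across time, and the expected cost is $\sum_s\E\,c_s(\zeta_s-\bar\zeta_s)$. Conversely, any coupling with independent pairs $(\zeta_s,\bar\zeta_s)$ is bicausal. This proves \eqref{eq:bc}.

Each term in \eqref{eq:bc} is the minimum of a linear function over the positive semi-definite joint covariance matrices with prescribed diagonal blocks. Since $c_s$ is positive definite, the set of covariances $(\bar Q,\bar R)$ in $\cB_\eps$ is the projection of a compact convex set. The error of a linear filter is linear in $(\bar Q,\bar R)$. It is convex in $K$ and at least $\delta\sum_j\|K_j\|_F^2$. Sion's minimax theorem now gives a saddle point $(K,\barp_*)$ among linear filters.

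Since $\barp_*$ is Gaussian, $K$ is the conditional mean under $\barp_*$. Thus it is minimax among all measurable filters. Any other minimax filter has error at most $V_{bc}$ under $\barp_*$, so it also equals this conditional mean. Finally, $\bar y_{1:t}$ has a positive density under $\barp_*$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:average}}
\begin{proof}
For an integer $a\ge1$, let $\chi_a(X)=\prod_\lambda(1-\lambda^aX)$, where $\lambda$ runs over the eigenvalues of $A$ with multiplicity. This polynomial is real, and its $l$-th coefficient has modulus at most $\binom nl$. The spectrum is invariant under $\lambda\mapsto\bar\lambda=\lambda^{-1}$. The Cayley--Hamilton theorem therefore gives $\chi_a(A^{-a})=\chi_a(A^a)=0$. Define
\[
\sum_{i=1}^{nd}b_iX^i:=\frac1d\sum_{a=1}^d\big(1-\chi_a(X^a)\big).
\]
For given $i$ and $l$, at most one $a$ satisfies $al=i$. Hence $|b_i|\le2^n/d$, and \eqref{eq:b} follows.

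Let $\ell=T-s+1\ge L$. We claim that for $0\le i<\ell$,
\[
\|A^iw\|^2\le\frac{c(n)}{\ell}\sum_{j=0}^{\ell-1}\|A^jw\|^2 .
\]
This is trivial if $\ell\le2n$. Otherwise take $d=\lfloor(\ell-1)/(2n)\rfloor$. Then $i+nd\le\ell-1$ or $i-nd\ge0$. Multiply the corresponding identity in \eqref{eq:b} by $A^iw$ and apply the Cauchy--Schwarz inequality.

The sum on the right is at most $c_s(w,v)$, which gives the first bound in \eqref{eq:sens}. The second follows from $\|v\|\le\|C_sw+v\|+\kappa\|w\|$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:risk}}
\begin{proof}
Choose $j$ and a unit vector $\xi$ with $\|K_j\xi\|=M(K)$. Adding an independent $N(0,\eps\xi\xi^\top)$ vector to $v_{t-j}$ has bicausal cost at most $\eps$ and raises the error by $\eps M(K)^2$. This proves \eqref{eq:risk-low}.

Now let $\barp\in\cB_\eps$, and take the optimal couplings in \eqref{eq:bc}. The error under $\barp$ is
\[
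\sum_j\E\|\Phi_j\bar w_{t-j}\|^2+\sum_j\E\|K_j\bar v_{t-j}\|^2 .
\]
By \eqref{eq:error}, $\|\Phi_jw\|\le(1+\kappa\sum_i\|K_i\|)\max_{i\le j}\|A^iw\|$. Hence \eqref{eq:sens} and \eqref{eq:bc} give
\begin{align*}
\sum_j\E\|\Phi_j(w_{t-j}-\bar w_{t-j})\|^2&\le c^2\Big(1+\kappa\sum_i\|K_i\|\Big)^2\frac\eps L,\\
\sum_j\E\|K_j(v_{t-j}-\bar v_{t-j})\|^2&\le\big(1+c/\sqrt L\big)^2M(K)^2\eps.
\end{align*}
Minkowski's inequality yields \eqref{eq:risk-up}, after enlarging $c$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rates}}
\begin{proof}
We construct explicit filters for the upper bounds and explicit alternative models for the lower bounds.

\medskip\noindent{\bf The bound $V\lesssim\eps$}

For $s\ge n_0$, define the local least squares estimate
\[
\tilde x_s:=\sum_{a=0}^{n_0-1}G_{s,a}\,y_{s-a},\qquad
G_{s,a}:=A^{n_0-1}O_{s-n_0+1}^{-1}(C_{s-a}A^{n_0-1-a})^\top.
\]
Then $\|G_{s,a}\|\lesssim1$ and
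\begin{equation}\label{eq:local}
\sum_aG_{s,a}C_{s-a}A^{n_0-1-a}=A^{n_0-1}.
\end{equation}
Thus $x_s-\tilde x_s$ involves only the noises of the last $n_0$ steps, with bounded coefficients.

Use the filter $\tilde x_t$ if $t\ge n_0$, and the zero filter otherwise. In both cases the error is a linear map of the path, with norm $\lesssim1$ and nominal second moment $\lesssim1$. Under any $\barp\in\cV_\eps$, its second moment is then $\lesssim1+\eps$. Hence $V\lesssim\eps$ for every $A$.

\medskip\noindent{\bf Upper bounds in (b)}

The Jordan form gives $\|A^i\|\asymp(1+|i|)^{p-1}$ for $i\in\mathbb Z$. For an integer $d\ge1$, let $K^d$ be the filter $\sum_{i=1}^{nd}b_i\tilde x_{t-i}$ if $t\ge nd+n_0$, and the zero filter otherwise. We claim that
\begin{equation}\label{eq:Kd}
\|K^d_j\|\lesssim1/d,\qquad K^d_j=0\ \text{ for }j\ge nd+n_0,\qquad\cQ(K^d)\lesssim\min\{t,d\}^{2p-1}.
\end{equation}
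The first two statements are immediate. For the zero filter, $\cQ\asymp t^{2p-1}$ and $t\lesssim d$. In the other case, \eqref{eq:local} and \eqref{eq:b} give $\sum_iK^d_iC_{t-i}A^{-i}=I_n$. Hence $\Phi_j=\sum_{i>j}K^d_iC_{t-i}A^{j-i}$. This matrix has norm $\lesssim d^{p-1}$ and vanishes for $j\ge nd+n_0$, which proves \eqref{eq:Kd}.

By \eqref{eq:risk-up} and \eqref{eq:Kd},
\[
V_{bc}\lesssim\min\{t,d\}^{2p-1}+\eps/L+\eps/d^2 .
\]
Take $d=\lceil\eps^{1/(2p+1)}\rceil$ to obtain $V_{bc}\lesssim\eps^{(2p-1)/(2p+1)}+\eps/L$. Applying \eqref{eq:risk-up} to the zero filter also gives $V_{bc}\lesssim t^{2p-1}+\eps/L$.

We turn to $V$. If $L\le n$, the bound $V\lesssim\eps$ suffices. Otherwise use $K^d$ with
\[
d=\min\big\{\lceil\eps^{1/(2p)}\rceil,\ \lfloor(L-1)/n\rfloor\big\}.
\]
Define two linear maps of the state path,
\[
E_-(x):=x_t-\sum_jK^d_jC_{t-j}x_{t-j},\qquad E_+(x):=\sum_{i=1}^{nd}b_ix_{t+i}-x_t .
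\]
Let $\barp\in\cV_\eps$ and take an optimal coupling. The error under $\barp$ is
\[
\E\|E_-(\bar x)\|^2+\sum_j\E\|K^d_j\bar v_{t-j}\|^2.
\]
Since $v_s=y_s-C_sx_s$, we have $\sum_s\E\|v_s-\bar v_s\|^2\lesssim\eps$. The second term is therefore $\lesssim(d+\eps)/d^2$.

By \eqref{eq:b}, $E_+(\bar x)$ depends only on the noises after time $t$. It is thus centered and independent of $E_-(\bar x)$. In the sum $E_-+E_+$, the terms $\pm x_t$ cancel, leaving $O(d)$ coefficients of size $O(1/d)$. This sum has operator norm $\lesssim d^{-1/2}$. Also $\E\|E_+(x)\|^2\lesssim d^{2p-1}$, because $E_+(x)$ combines $nd$ noises with coefficients $O(d^{p-1})$. Therefore
\[
\E\|E_-(\bar x)\|^2\le\E\|(E_-+E_+)(\bar x)\|^2
\lesssim\E\|(E_-+E_+)(x)\|^2+\frac\eps d\lesssim d^{2p-1}+\frac\eps d .
\]
Our choice of $d$ gives $V\lesssim\eps^{(2p-1)/(2p)}+\eps/L$.

\medskip\noindent{\bf A lower bound for a fixed model}

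Fix an alternative model and $1\le h\le t$. For $t-h<s\le t$, let $P_s$ be the covariance of $\bar x_s$ given $\bar x_{t-h}$. Then
\begin{equation}\label{eq:bayes}
\inf_f\E_{\barp}\|\bar x_t-f(\bar y_{1:t})\|^2\ge
\frac{\tr[P_t]}{1+\sum_{s=t-h+1}^t\tr[\bar R_s^{-1}C_sP_sC_s^\top]}.
\end{equation}
Indeed, revealing all noises up to time $t-h$ can only lower the error. It then remains to estimate $F\eta$ from $H\eta+\bar v$, for suitable matrices $F,H$. Here $\eta$ is standard normal and $\bar v$ has the block diagonal covariance $\bar R$. The error covariance is $F(I+H^\top\bar R^{-1}H)^{-1}F^\top$. Bounding the largest eigenvalue of $H^\top\bar R^{-1}H$ by its trace gives \eqref{eq:bayes}.

With $\barp=\p$ and $h=1$, we obtain $V_{bc}\gtrsim1$. This proves all lower bounds for bounded $\eps$. We may therefore assume that $\eps$ exceeds a suitable constant.

\medskip\noindent{\bf Bicausal lower bounds}

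First, add an independent $N(0,a\xi\xi^\top)$ vector to $w_t$ and an independent $N(0,aI_m)$ vector to $v_t$, where $\|\xi\|=1$. The bicausal cost is $\lesssim a\sum_{i<L}\|A^i\xi\|^2$. By \eqref{eq:bayes} with $h=1$, the error is $\gtrsim a$. Take $\xi$ proportional to a nonzero real or imaginary part of an eigenvector with eigenvalue $\lambda$, so that $\|A^i\xi\|\lesssim|\lambda|^i$. We obtain
\begin{equation}\label{eq:shock}
V_{bc}\gtrsim\eps\ \text{ if }|\lambda|<1,\qquad V_{bc}\gtrsim\eps/L\ \text{ if }|\lambda|=1 .
\end{equation}

Second, put $g_i=\sum_{l=0}^{i-1}\|A^l\|^2$ and $\sigma_h=\sum_{i=1}^h\sqrt{g_i}$. For $1\le i\le h$, add an independent $N(0,\sigma_h\sqrt{g_i}\,I_m)$ vector to $v_{t-h+i}$. The bicausal cost is at most $m\sigma_h^2$. Since $\tr[P_{t-h+i}]\asymp g_i$, the denominator in \eqref{eq:bayes} is $\lesssim1$. Thus
\begin{equation}\label{eq:blind}
V_{bc}\gtrsim g_h\qquad\text{whenever }h\le t\text{ and }m\sigma_h^2\le\eps .
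\end{equation}

Suppose $A$ has spectral radius $\varrho>1$. Then $\|A^l\|\asymp(1+l)^\alpha\varrho^l$ for some $\alpha\ge0$, so $\sigma_{h+1}^2\asymp g_h$. The largest $h$ with $m\sigma_h^2\le\eps$ is at most $c_0\log(2\eps)$, because $\sigma_h\ge\varrho^{h-1}$. It satisfies $g_h\gtrsim\eps$. Together with \eqref{eq:shock}, this proves (a).

In case (b), $g_h\asymp h^{2p-1}$ and $\sigma_h^2\asymp h^{2p+1}$. The largest admissible $h$ in \eqref{eq:blind} has order $\min\{t,\eps^{1/(2p+1)}\}$. Together with \eqref{eq:shock}, this proves the lower bound on $V_{bc}$.

\medskip\noindent{\bf Classical and one-sided lower bounds}

Assume case (b). The classical ball and both one-sided balls contain $\cB_\eps$, so their values are $\gtrsim\eps/L$. This suffices when $L\le\eps^{1/(2p)}$. Assume $L>\eps^{1/(2p)}$, and take an integer $1\le h\le\eps^{1/(2p)}$. Set
\[
\bar w_t=\sum_{i=0}^{h-1}A^{-i}w_{t+i},\qquad\bar w_{t+1}=\dots=\bar w_{t+h-1}=0 .
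\]
Add an independent $N(0,h^{2p-1}I_m)$ vector to $v_t$, and leave all other noises unchanged.

Then $\bar x_s=x_s$ for $s<t$ and for $s\ge t+h-1$. In between, $\E\|\bar x_s-x_s\|^2\lesssim h^{2p-1}$. The total cost is $\lesssim h^{2p}$, so some $h\asymp\eps^{1/(2p)}$ is feasible. Since $\tr[\bar Q_t]\asymp h^{2p-1}$, \eqref{eq:bayes} with a window of one step gives an error $\gtrsim h^{2p-1}$. This proves the lower bound on $V$.

In this coupling, the barred noises after any time $s$ are independent of $(z_{0:s},\bar z_{0:s})$. Hence it satisfies \eqref{eq:anticausal}. If $t\ge\eps^{1/(2p)}$, we can instead set
\[
\bar w_t=\sum_{i=0}^{h-1}A^iw_{t-i},\qquad\bar w_{t-h+1}=\dots=\bar w_{t-1}=0,
\]
with the same change of $v_t$. The cost and the error obey the same estimates. Now $\bar z_{0:s}$ is a function of $z_{0:s}$ and independent randomness, so \eqref{eq:causal} holds. Both one-sided balls lie in $\cV_\eps$, and (c) follows.
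\end{proof}

\subsection{Proof of Lemma \ref{lem:fuller}}
\begin{proof}
Let $\Psi(\omega)$ be the value of \eqref{eq:fuller} for a general initial state $\omega=(\varphi(0),\dots,\varphi^{(p-1)}(0))$. The scaling $\varphi\mapsto a^p\varphi(\cdot/a)$ preserves the bound on $u$ and multiplies the cost by $a^{2p+1}$. Small states can be steered to zero in unit time with $|u|\le1$. By scaling, $\Psi$ is finite everywhere.

The admissible $\varphi$ form a convex subset of $L^2(0,\infty)$. It is closed, by weak-$*$ compactness of the controls. Hence the minimizer exists and is unique. The function $\Psi$ is convex, thus continuous, and positive away from zero. By scaling, $\{\Psi=1\}$ is compact.

There is $c\in(0,1)$ such that $\int_0^1\varphi^2\ge c$ for every admissible trajectory starting in $\{\Psi=1\}$. Otherwise the Arzel\`a--Ascoli theorem would give a trajectory that vanishes on $[0,1]$ but has a nonzero initial state. Along an optimal trajectory, the remaining cost $\Psi$ therefore falls to at most $(1-c)\Psi$ within time $\Psi^{1/(2p+1)}$. These times are summable. So the state reaches zero at a first time $\tau<\infty$ and stays there.

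Define
\[
\psi(r):=\int_r^\tau\frac{(r'-r)^{p-1}}{(p-1)!}\,\varphi_*(r')\,dr',\qquad0\le r\le\tau .
\]
For $|u|\le1$ and small $\eta>0$, use the control $u_*+\eta(u-u_*)$ on $[0,\tau]$. The state at $\tau$ is $O(\eta)$ and can be steered to zero at cost $O(\eta^2)$. The total cost is $J_p-2\eta\int_0^\tau\psi\,(u-u_*)+O(\eta^2)$. Hence $u_*=\operatorname{sign}\psi$ a.e.\ on $\{\psi\ne0\}$.

We have $\psi\in C^{2p-1}$ and $\psi^{(p)}=(-1)^p\varphi_*$. If zeros of $\psi$ accumulated at some $r<\tau$, Rolle's theorem would make the state zero at $r$, contrary to the definition of $\tau$. Thus $|u_*|=1$ a.e.\ on $(0,\tau)$, and sign changes can accumulate only at $\tau$.

Finally, suppose $u_*$ equals a constant $a=\pm1$ on an interval ending at $\tau$. There $\varphi_*(r)=-a(r-\tau)^p/p!$. For even $p$, this gives $\operatorname{sign}\psi=-a$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:limit}}
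\begin{proof}
All limits are taken along a sequence as in the statement. By \eqref{eq:k},
\begin{equation}\label{eq:epsk}
\eps/k^2=\tfrac{2p-1}{2}\,qJ_p\,k^{2p-1},\qquad\eps/L=o(k^{2p-1}).
\end{equation}
Put $j_0=\lceil\tau k\rceil$. Split $\Phi_j=(\Phi_{j,1},\dots,\Phi_{j,p})$ into blocks of $m$ columns. For every $i\in\mathbb Z$, the $l$-th block of $CA^i$ is $i^{l-1}I_m/(l-1)!$. By \eqref{eq:error},
\begin{equation}\label{eq:flow}
\Phi_{j+i}=\Phi_jA^i-\sum_{a=1}^iK_{j+a}CA^{i-a}.
\end{equation}

\medskip\noindent{\bf Three preliminary facts}

For integers $h\ge p$, the matrices $\big(h^{-1}\sum_{i=1}^h(i/h)^{l+l'}\big)_{0\le l,l'<p}$ are positive definite and converge to the Hilbert matrix. They and their inverses are thus uniformly bounded. For vector or matrix coefficients $a_l$, this gives
\begin{equation}\label{eq:poly}
\frac1h\sum_{i=1}^h\Big\|\sum_{l=0}^{p-1}a_li^l\Big\|^2\asymp\sum_{l=0}^{p-1}h^{2l}\|a_l\|^2 .
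\end{equation}

Second, suppose $h\ge p$, $j+h<t$, and $\|\Phi_{j,l}\|\le\beta h^l$ for all $l$. Then the weights at lags beyond $j$ can be replaced so that
\begin{equation}\label{eq:steer}
\|K_i\|\lesssim\beta,\quad\|\Phi_{i,l}\|\lesssim\beta h^l\quad(j<i\le j+h),\qquad K_i=0,\quad\Phi_i=0\quad(i>j+h).
\end{equation}
Indeed, by \eqref{eq:flow}, the condition $\Phi_{j+h}=0$ reads
\[
\frac1h\sum_{a=1}^hK_{j+a}(a/h)^{l-1}=(-1)^{l-1}(l-1)!\,h^{-l}\Phi_{j,l},\qquad1\le l\le p .
\]
By the bound on the inverse Gram matrices, it is solved by a polynomial in $a/h$ of degree less than $p$ with coefficients $O(\beta)$. The other bounds follow from \eqref{eq:flow}.

Third, consider filters whose rescaled weights $U_k(r):=kK_{\lfloor kr\rfloor}$ are uniformly bounded and converge weak-$*$ in $L^\infty(0,\infty)$ to $U$. Set
\[
\varphi_U(r):=\frac{r^{p-1}}{(p-1)!}\,C^\top-\int_0^r\frac{(r-r')^{p-1}}{(p-1)!}\,U(r')\,dr'.
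\]
Writing the sums in \eqref{eq:error} as integrals against $U_k$ shows that
\begin{equation}\label{eq:scale}
k^{1-l}\,\Phi_{\lfloor kr\rfloor,l}\longrightarrow\varphi_U^{(p-l)}(r),\qquad1\le l\le p,
\end{equation}
uniformly on bounded intervals. Only the last block contributes to the leading order of the error. Thus, for every $r_0<\infty$,
\begin{equation}\label{eq:energy}
k^{1-2p}\sum_{j\le\lceil r_0k\rceil}\tr[\Phi_jQ\Phi_j^\top]\longrightarrow\int_0^{r_0}\tr[\varphi_UQ_{pp}\varphi_U^\top]\,dr .
\end{equation}

\medskip\noindent{\bf Upper bound on the value}

For $j\le j_0$, take $K_j=C^\top\int_{j/k}^{(j+1)/k}u_*(r)\,dr$. By \eqref{eq:scale} and Lemma \ref{lem:fuller}, $\Phi_{j_0,l}=o(k^{l-1})$. Complete the filter by \eqref{eq:steer}, with $h=\lceil k\rceil$ and $\beta=o(1/k)$. Eventually,
\[
M(K)\le1/k,\qquad\sum_j\|K_j\|=O(1),\qquad\cR(K)=O(1/k),\qquad\cQ(K)=(qJ_p+o(1))k^{2p-1}.
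\]
By \eqref{eq:risk-up} and \eqref{eq:epsk},
\begin{equation}\label{eq:limsup}
\limsup k^{1-2p}V_{bc}\le\tfrac{2p+1}{2}\,qJ_p .
\end{equation}

\medskip\noindent{\bf Lower bound and convergence on $(0,\tau)$}

From now on, $K$ is the bicausal minimax filter. By \eqref{eq:risk-low}, \eqref{eq:epsk} and \eqref{eq:limsup}, $kM(K)$ is bounded. Every subsequence has a further subsequence along which $kM(K)\to\mu$ and $U_k\to U$ weak-$*$. Then $\|U\|\le\mu$ a.e. Along it, \eqref{eq:risk-low} and \eqref{eq:energy} give
\begin{equation}\label{eq:liminf}
\liminf k^{1-2p}V_{bc}\ge\int_0^\infty\tr[\varphi_UQ_{pp}\varphi_U^\top]\,dr+\tfrac{2p-1}{2}\,qJ_p\,\mu^2 .
\end{equation}
The integral would be infinite for $\mu=0$, so $\mu>0$.

Let $\xi_1,\dots,\xi_m$ be an orthonormal eigenbasis of $Q_{pp}$, with eigenvalues $q_a>0$. Since $CC^\top=I_m$,
\[
\tr[\varphi_UQ_{pp}\varphi_U^\top]=\sum_aq_a\|\varphi_U\xi_a\|^2\ge\sum_aq_af_a^2,\qquad f_a:=\xi_a^\top C\varphi_U\xi_a .
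\]
The function $\mu^{p-1}f_a(\cdot/\mu)$ is admissible in \eqref{eq:fuller}, so $\int f_a^2\ge J_p\mu^{1-2p}$. The right side of \eqref{eq:liminf} is therefore at least
\[
qJ_p\Big(\mu^{1-2p}+\tfrac{2p-1}{2}\mu^2\Big)\ge\tfrac{2p+1}{2}\,qJ_p ,
\]
and the last inequality is strict unless $\mu=1$. Together with \eqref{eq:limsup}, this proves \eqref{eq:constant}.

Equality must hold at every step. By uniqueness in Lemma \ref{lem:fuller}, $\varphi_U\xi_a=\varphi_*C^\top\xi_a$ for all $a$. Hence $kM(K)\to1$ and $U_k\to u_*C^\top$ weak-$*$ along the whole sequence. Since $|u_*|=1$ on $(0,\tau)$,
\begin{equation}\label{eq:head}
\int_0^\tau\|U_k-u_*C^\top\|_F^2\,dr\le m\tau\,k^2M(K)^2-2\int_0^\tau u_*\,\tr[CU_k]\,dr+m\tau\longrightarrow0 .
\end{equation}
In particular, $M_0:=\max_{i\le j_0}\|K_i\|$ satisfies $kM_0\to1$.

\medskip\noindent{\bf A comparison of tails}

Fix $j\ge j_0$. Let $K'$ agree with $K$ at lags up to $j$, and suppose
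\begin{equation}\label{eq:gentle}
\|\Phi'_iw-K'_iv\|^2\le\tfrac12M_0^2\,c_{t-i}(w,v)\qquad\text{for all }j<i\le t\text{ and all }(w,v).
\end{equation}
Let $\cN$ and $\cN'$ be the contributions of the lags beyond $j$ to the nominal errors of $K$ and $K'$. We claim that
\begin{equation}\label{eq:compare}
\cN\le2\cN'.
\end{equation}

Take $\barp\in\cB_\eps$, and let $b$ be the sum of the terms with $s<t-j$ in \eqref{eq:bc}. Under $\barp$, the lags up to $j$ contribute the same amount $e$ to the errors of both filters. By \eqref{eq:gentle}, the error of $K'$ is at most $e+2\cN'+M_0^2b$.

Now modify $\barp$. Restore the nominal covariances at the times $s<t-j$. Add $b\xi\xi^\top$ to $\bar R_{t-i}$, where $i\le j_0$ and the unit vector $\xi$ satisfy $\|K_i\xi\|=M_0$. The first change lowers \eqref{eq:bc} by $b$, and the second raises it by at most $b$. The new model lies in $\cB_\eps$, and the error of $K$ under it is $e+\cN+M_0^2b\le V_{bc}$. Hence $V_{bc}\le S(K')\le V_{bc}-\cN+2\cN'$, which proves \eqref{eq:compare}.

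\medskip\noindent{\bf Convergence on $(\tau,\infty)$}

We use a discrete version of the energy method for free boundaries \cite{antontsev2002}. Let
\[
\cT_j:=\sum_{i=j+1}^t\big(\|\Phi_i\|_F^2+\|K_i\|_F^2\big).
\]
By \eqref{eq:energy}, the lags up to $j_0$ and the term $\eps M(K)^2$ in \eqref{eq:risk-low} already account for the leading term of $V_{bc}$. Therefore
\begin{equation}\label{eq:start}
\cT_{j_0}=o(k^{2p-1}).
\end{equation}
We claim that there is a constant $c_1\ge1$ such that eventually, for all integers $j_0\le j\le j_0+k$ and $p\le h\le k$,
\begin{equation}\label{eq:implication}
\cT_j-\cT_{j+h}\le h^{2p+1}/k^2\quad\Longrightarrow\quad\cT_j\le c_1h^{2p+1}/k^2 .
\end{equation}

Since $M(K)\le2/k$ eventually, \eqref{eq:flow} gives
\[
\Phi_{j+i,p}=\sum_{l=1}^p\Phi_{j,l}\,\frac{i^{p-l}}{(p-l)!}+O(h^p/k),\qquad1\le i\le h .
\]
The hypothesis of \eqref{eq:implication} and \eqref{eq:poly} then imply $\|\Phi_{j,l}\|\le c_2h^l/k$ for a constant $c_2$. Apply \eqref{eq:steer} with $Bh$ in place of $h$ and $\beta=c_2/(Bk)$. For a large enough fixed integer $B$, this produces a filter $K'$ with
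\[
\|K'_i\|\le\frac1{4k},\qquad\|\Phi'_{i,l}\|\lesssim\frac{h^l}k\le k^{l-1}\quad(i>j),\qquad\cN'\lesssim\frac{h^{2p+1}}{k^2}.
\]
Split $w=(w^1,\dots,w^p)$ into blocks. By \eqref{eq:poly} and \eqref{eq:sens},
\[
\|\Phi'_iw\|\lesssim\sum_lk^{l-1}\|w^l\|\lesssim\max_{1\le a\le k}\|CA^aw\|\lesssim L^{-1/2}\sqrt{c_{t-i}(w,v)} .
\]
Since $L^{-1/2}=o(1/k)$, the second bound in \eqref{eq:sens} now gives
\[
\|\Phi'_iw-K'_iv\|\le\big(\tfrac14+o(1)\big)k^{-1}\sqrt{c_{t-i}(w,v)} .
\]
Thus \eqref{eq:gentle} holds eventually. As $\cN\ge\cT_j/\kappa$, \eqref{eq:compare} proves \eqref{eq:implication}.

Start at $j=j_0$. As long as $\cT_j>c_1p^{2p+1}/k^2$, let $h\ge p$ be the largest integer with $\cT_j>c_1h^{2p+1}/k^2$, and move to $j+h$. Maximality gives $\cT_j\le c_1(2h)^{2p+1}/k^2$. By \eqref{eq:implication},
\[
\cT_{j+h}\le\big(1-2^{-2p-1}/c_1\big)\cT_j,\qquad h\le(k^2\cT_j)^{1/(2p+1)} .
\]
The steps therefore have total length $O\big((k^2\cT_{j_0})^{1/(2p+1)}\big)$, which is $o(k)$ by \eqref{eq:start}. In particular, they stay in the range where \eqref{eq:implication} is valid. The procedure stops at some $j_1=j_0+o(k)$ with $\cT_{j_1}=O(k^{-2})$. Consequently,
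\[
\int_\tau^\infty\|U_k\|_F^2\,dr\le k\,(j_1-j_0+2)\,m\,M(K)^2+k\,\cT_{j_1}\longrightarrow0 .
\]
Together with \eqref{eq:head}, this proves \eqref{eq:L2}.
\end{proof}

\end{document}
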